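\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\PP}{\mathbf P}
\newcommand{\no}{n_{\mathbf 1}}

\begin{document}
\title{Global Stabilization of the 2D Forced Viscous Burgers' Equation at Any Prescribed Rate by Memoryless Neumann Boundary Feedback, with Finite Element Error Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kundu and Pani used a cubic Neumann boundary feedback to stabilize small nonconstant steady states of the 2D forced viscous Burgers' equation. The decay rate of this law stays bounded whatever its gain. We prove that, on a smooth domain or a convex polygon, every $H^2$ steady state can be globally stabilized at any prescribed exponential rate. The cubic law is kept on the whole boundary, and a smooth correction depending on the rate and the steady state is added. The correction has arbitrarily small amplitude, measures and acts through finitely many profiles on an arbitrarily short boundary arc, and needs neither an observer nor interior measurements. After a fixed time the bounds are independent of the initial data. On quasi-uniform meshes, the piecewise linear semidiscrete solution decays at the same rate once the mesh size is below a threshold independent of the initial data. For compatible $H^2$ data, the errors in the state, its gradient and the control are of order $h^2$, $h$ and $h^{3/2}$, and they also decay at the prescribed rate.
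\end{abstract}

\section{Introduction}
We study the following Neumann boundary control problem for the forced viscous Burgers' equation: find $u=u(x,t)$ such that
\begin{align}
&u_t-\nu\Delta u+u(\nabla u\cdot\mathbf 1)=f^\infty\quad\text{in }\Omega\times(0,\infty),\label{eq:u}\\
&\frac{\partial u}{\partial n}=v_2\quad\text{on }\Gamma\times(0,\infty),\qquad u(\cdot,0)=u_0\quad\text{in }\Omega.
\end{align}
Here $\Omega\subset\R^2$ is a bounded domain with boundary $\Gamma$, $\nu>0$ is the viscosity, $\mathbf 1=(1,1)$, the force $f^\infty$ depends only on $x$, and $v_2$ is the control.

In one dimension, global stabilization of constant states by cubic boundary feedback goes back to Krsti\'c \cite{Kr} and Balogh and Krsti\'c \cite{BK}. Kundu and Pani analysed its finite element approximation \cite{KP1} and extended it to two dimensions \cite{KP2}. Fully discrete schemes for constant states are treated by Singh and Kundu \cite{SK}. The work closest to ours is \cite{KP}, where the steady state is nonconstant but satisfies a smallness condition. The decay rate obtained there is $\nu/(4C_F)$, with $C_F$ a Friedrichs constant. Error estimates with the same exponential factor are derived for $H^3$ data, under an assumption on the regularity of the solution.

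Other designs use the interior state or an observer. Local boundary stabilization in two dimensions is proved in \cite{TBR,BRT}. Akram \cite{Ak} obtains any decay rate around a nonconstant steady state, with finite element error estimates, for small data and an interior control. In one dimension, Xiao and Zhang \cite{XZ} obtain global rapid stabilization by feeding back Fourier modes of the state, and Coron and Xiang \cite{CX} obtain small-time global stabilization with three controls, one of them distributed. Global exponential stability results based on $L^1$ contraction, with Dirichlet conditions, are found in \cite{HS,Sh,DS}. For linear parabolic equations with boundary control, output feedback by finite dimensional dynamic compensators is developed in \cite{Cu,LMP}. Static feedback of the boundary trace was studied by Lasiecka and Triggiani \cite{LT}, under rank and invertibility conditions.

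The law of \cite{KP} works for all initial data and uses only the present boundary values of the solution. We show that both features can be kept while the decay rate is prescribed arbitrarily and the steady state has any size. Let $u^\infty$ solve
\begin{equation}\label{eq:ss}
-\nu\Delta u^\infty+u^\infty(\nabla u^\infty\cdot\mathbf 1)=f^\infty\ \text{ in }\Omega,\qquad \frac{\partial u^\infty}{\partial n}=0\ \text{ on }\Gamma .
\end{equation}
Our standing hypothesis is the following.

\medskip
\noindent{\bf Assumption (A).} $\Omega$ has a smooth boundary or is a convex polygon, $u^\infty\in H^2(\Omega)$ is a solution of \eqref{eq:ss}, and $\Gamma_0\subset\Gamma$ is a nonempty open smooth arc.
\medskip

\noindent The difference $w=u-u^\infty$ satisfies
\begin{equation}\label{eq:w}
w_t-\nu\Delta w+\mathbf 1\cdot\nabla\big(u^\infty w+\tfrac12w^2\big)=0,\qquad \frac{\partial w}{\partial n}=v_2,\qquad w(0)=w_0 .
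\end{equation}
We fix $c_0>0$ and use the control law
\begin{align}
v_2&=v_2(w)=-\frac1\nu\Big((c_0+\nu+2|u^\infty|)w+\frac{2}{9c_0}w^3-\K(w)\Big),\label{eq:law}\\
\K(w)&=\sum_{j=1}^NF_j\Big(\int_{\Gamma_0}w\phi_1\,d\Gamma,\dots,\int_{\Gamma_0}w\phi_N\,d\Gamma\Big)\phi_j,\label{eq:K}
\end{align}
where $\phi_j\in H^1_0(\Gamma_0)$, $F_j\in C_c^\infty(\R^N)$ and $F_j(0)=0$. The law of \cite{KP} is the case $\K=0$. For every $\alpha>0$ we construct a correction $\K$, of arbitrarily small amplitude, with the following properties.
\begin{itemize}
\item For every $w_0\in L^2(\Omega)$ we have $\norm{w(t)}_{L^2}\le Ce^{-\alpha t}\norm{w_0}_{L^2}$ for $t\ge0$ and $\norm{w(t)}_{H^2}\le Ce^{-\alpha t}$ for $t\ge2$, with $C$ independent of $w_0$ (Theorem \ref{th:cont}).
\item On quasi-uniform meshes with $h\le h_0$, the semidiscrete solution decays in $L^2$ at the rate $\alpha$. The threshold $h_0$ does not depend on the initial data (Theorem \ref{th:disc}).
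\item On these meshes, if $w_0\in H^2(\Omega)$ satisfies the boundary condition, the error is $O(h^{2-i}e^{-\alpha t})$ in $H^i(\Omega)$, $i=0,1$, and the control error is $O(h^{3/2}e^{-\alpha t})$ in $L^2(\Gamma)$ (Theorem \ref{th:err}). The powers of $h$ are those of \cite{KP}, but the required regularity is proved here.
\end{itemize}
The correction cannot be omitted. A law that preserves the sign of $w$, as the cubic law does for every $c_0$, cannot exceed an explicit rate (Proposition \ref{pr:barrier}).

The construction starts from a finite dimensional compensator. Its state is stored in the solution itself, as the amplitudes of rapidly oscillating harmonic functions concentrated near $\Gamma_0$. These amplitudes can be read and driven from $\Gamma_0$. The main difficulty is to obtain a global result. Storage requires a large positive feedback, to which the $L^1$ argument for the cubic law no longer applies, and switching it off might create new equilibria or cycles. This is an instance of the problem of uniting a local and a global controller, see \cite{Pr}. We switch off the compensator at amplitude $\varepsilon^2$ and the storage at amplitude $\varepsilon$, and prove that solutions decay through both transitions.

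Section 2 fixes the notation and gives a priori estimates. In Section 3 we construct the feedback and prove the stabilization results. Section 4 treats the finite element method and its error, and Section 5 records the limitations of the results.

\section{Notations and preliminary results}
We write $U=u^\infty$, $V=H^1(\Omega)$, $\partial v=\nabla v\cdot\mathbf 1$, $\no=n\cdot\mathbf 1$ and $\tau(t)=\min\{t,1\}$. The normal derivative is $\partial_n$. The norms of $L^2(\Omega)$, $H^j(\Omega)$, $V'$ and $L^2(\Gamma)$ are $\norm\cdot$, $\norm\cdot_j$, $\norm\cdot_{-1}$ and $\norm\cdot_\Gamma$. The inner product of $L^2(\Omega)$ and the duality between $V'$ and $V$ are denoted by $(\cdot,\cdot)$, and the inner product of $L^2(\Gamma)$ by $\ip\cdot\cdot$. The letters $c$ and $C$ denote positive constants. For $v\in V$ and $q<\infty$,
\begin{equation}\label{eq:interp}
\norm v_\Gamma^2+\norm v_{L^4}^2\le C\norm v\norm v_1,\qquad \norm v^2\le\norm v_1\norm v_{-1},\qquad \norm v_{L^q(\Gamma)}\le C_q\norm v_1 .
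\end{equation}
Let $\norm\psi_{1/2}$ be the sum of the $H^{1/2}$ norms of $\psi$ over the smooth pieces of $\Gamma$. Then $\norm v_{1/2}+\norm{\no v}_{1/2}\le C\norm v_1$. Multiplication by a function of $W^{1,4}(\Omega)$, such as $|U|$ or an $H^2$ function, is bounded on $V$. We use three classical results.

\smallskip
\noindent{\bf Elliptic regularity} (\cite[Chapters 2 and 4]{Gr}). Let $\lambda>0$. If $z\in V$ satisfies $\nu(\nabla z,\nabla v)+\lambda(z,v)=(f,v)+\ip\psi v$ for all $v\in V$, then
\begin{equation}\label{eq:ell}
\norm z_2\le C(\norm f+\norm\psi_{1/2}).
\end{equation}

\noindent{\bf Unique continuation} (\cite{Ho}). Let $O\subset\R^2$ be open and connected. Suppose that a complex valued $v\in H^2_{\rm loc}(O)$ satisfies $|\Delta v|\le C|\nabla v|+Q|v|$ with $Q\in L^4_{\rm loc}(O)$. If $v$ vanishes on a nonempty open set, then $v=0$.

\smallskip
\noindent{\bf Pole shifting} (\cite{So}). Let $A_1,B_1$ be real matrices. If $B_1^T$ annihilates no complex eigenvector of $A_1^T$, then for every $\mu$ there is a real $K$ such that all eigenvalues of $A_1-B_1K$ have real part greater than $\mu$.

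\subsection{Some properties of the closed loop problem}
Put $b=c_0+\nu+2|U|$, $\tilde b=b+U\no\ge c_0+\nu$ and $c_1=2/(9c_0)$. Define
\begin{equation}\label{eq:a}
\begin{aligned}
a(w,v)&=\nu(\nabla w,\nabla v)+(\partial(Uw),v)+\ip{bw}v\\
&=\nu(\nabla w,\nabla v)-(Uw,\partial v)+\ip{\tilde bw}v .
\end{aligned}
\end{equation}
This form is bounded on $V\times V$, and
\begin{equation}\label{eq:garding}
a(v,v)\ge\tfrac\nu2\norm v_1^2-C\norm v^2,\qquad (w\partial w,v)=-\tfrac12(w^2,\partial v)+\tfrac12\ip{\no w^2}v .
\end{equation}
The operators $A:V\to V'$ and $B:L^2(\Gamma)\to V'$ are given by $(Aw,v)=a(w,v)$ and $(Bg,v)=\ip gv$.

We treat the continuous and semidiscrete problems together. Let $V_0=V$. For $h>0$ let $V_h\subset V$ be the finite element space of Section 4. Until then we use only that $V_h$ is finite dimensional, contains the function $x_1$, and approximates each element of $V$ as $h\to0$.

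Let $r\ge0$, and let $\K:L^2(\Gamma)\to L^2(\Gamma)$ be any map with $\K(0)=0$ and Lipschitz constant at most $\ell$. Problem $\PP(h,r,\K)$ is to find $w(t)\in V_h$ with
\begin{equation}\label{eq:P}
(w_t,v)+a(w,v)+r(w\partial w,v)+c_1r^2\ip{w^3}v=\ip{\K(w)}v\qquad\forall v\in V_h .
\end{equation}
The weak form of \eqref{eq:w}--\eqref{eq:law} is $\PP(0,1,\K)$. The parameter $r$ appears when $w$ is rescaled. For $h=0$ we require $w\in L^\infty(0,T;L^2)\cap L^2(0,T;V)$ and $rw\in L^4(\Sigma_T)$ for every $T$, where $\Sigma_T=\Gamma\times(0,T)$. Then $w_t\in L^2(0,T;V')+L^{4/3}(\Sigma_T)$, the second part being absent if $r=0$. By mollification in time, $w\in C([0,T];L^2)$ and the usual chain rules hold.

\begin{lemma}\label{lm:energy}
Let $w,\tilde w$ solve $\PP(h,r,\K)$ and put $d=w-\tilde w$. Then
\begin{align}
\frac d{dt}\norm w^2+c\norm w_1^2+c_1r^2\norm w_{L^4(\Gamma)}^4&\le C\norm w^2,\label{eq:en}\\
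\frac d{dt}\norm d^2+c\norm d_1^2&\le C\big(1+r^4\norm{w+\tilde w}_{L^4}^4\big)\norm d^2 .\label{eq:diff}
\end{align}
If $r=1$, then $\norm{w(t)}\le R_0$ for all $t\ge1$. The constants $c,C,R_0$ are independent of $h$, $r$ and the initial data, and depend on $\K$ only through $\ell$.
\end{lemma}
\begin{proof}
Take $v=w$ in \eqref{eq:P}. We have $|\ip{\K(w)}w|\le\ell\norm w_\Gamma^2$ and
\[
r|(w\partial w,w)|=\tfrac r3|\ip\no{w^3}|\le\tfrac12c_1r^2\norm w^4_{L^4(\Gamma)}+C\norm w_\Gamma^2 .
\]
Thus \eqref{eq:interp} and \eqref{eq:garding} give \eqref{eq:en}. Next put $s=r(w+\tilde w)$. The convective and cubic terms in the equation for $d$, tested with $d$, are at least
\[
-\tfrac12(sd,\partial d)+\ip{\tfrac12\no s+\tfrac34c_1s^2}{d^2}\ge-C\norm s_{L^4}\norm d^{1/2}\norm d_1^{3/2}-C\norm d_\Gamma^2 .
\]
Young's inequality gives \eqref{eq:diff}.

For the last assertion we subtract a background profile, a device familiar from \cite{NST}. Take $v=w-kx_1$ and put $\mathcal E=\norm{w-kx_1}^2$. Since $\partial x_1=1$, the identity in \eqref{eq:garding} and the estimates above yield
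\[
\mathcal E'+c\norm w_1^2+c_1\norm w_{L^4(\Gamma)}^4+k\norm w^2\le C\norm w^2+Ck\big(\norm w_1+\norm w_{L^4(\Gamma)}^2+\norm w_{L^4(\Gamma)}^3\big).
\]
Hence there is $k_0\ge40$ such that $\mathcal E'+\frac k4\mathcal E\le Ck^4$ for all $k\ge k_0$. It follows that
\[
\norm{w(t)}^2\le4e^{-k(t-t_0)/4}\norm{w(t_0)}^2+C_*k^3,\qquad t\ge t_0,\quad k\ge k_0 .
\]
Since $4e^{-5}<1/16$, the bound $\norm{w(t_0)}^2\le2C_*(2k)^3$ implies $\norm{w(t)}^2\le2C_*k^3$ for $t\ge t_0+20/k$. Start with $t_0=0$ and $k=2^jk_0$ for a sufficiently large $j$, and halve $k$ repeatedly. The total time needed to reach $k_0$ is at most $40/k_0\le1$. We may therefore take $R_0^2=2C_*k_0^3$.
\end{proof}

\begin{lemma}\label{lm:compact}
Let $0\le h_j\to0$ and $r_j\to r<\infty$. Let the maps $\K_j$ have Lipschitz constants at most $\ell$ and converge pointwise to $\K$. Suppose that $w_j$ solves $\PP(h_j,r_j,\K_j)$ and that $w_j(0)\rightharpoonup w_0$ in $L^2(\Omega)$. Then $\PP(0,r,\K)$ has a solution $w$ with $w(0)=w_0$, and
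\begin{equation}\label{eq:limsup}
\limsup_{j\to\infty}\norm{w_j(T)}^2\le C\int_{T-1}^T\norm w^2dt\qquad(T\ge1),
\end{equation}
where $C$ depends on $\ell$ but not on $T$ or on the sequences.
\end{lemma}
\begin{proof}
By \eqref{eq:en} and \eqref{eq:interp}, $w_j$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;V)$. Moreover, $r_jw_j^2$ is bounded in $L^2(0,T;L^2)$ and in $L^2(\Sigma_T)$, and $r_j^2w_j^3$ is bounded in $L^{4/3}(\Sigma_T)$. If $v_j\in V_{h_j}$ and $v_j\to v$ in $V$, then $(w_j,v_j)$ is therefore bounded in $W^{1,4/3}(0,T)$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence satisfies $w_j(t)\rightharpoonup w(t)$ in $L^2(\Omega)$ for every $t$.

Then $w_j\to w$ in $L^2(0,T;V')$ by dominated convergence, and in $L^2(0,T;L^2)$ and $L^2(\Sigma_T)$ by \eqref{eq:interp}. After a further extraction the powers of $w_j$ above converge almost everywhere, hence weakly. Also $\K_j(w_j)\to\K(w)$ in $L^2(\Sigma_T)$. Thus $w$ solves $\PP(0,r,\K)$. By \eqref{eq:diff} this solution is unique, so the whole sequence converges. Finally, \eqref{eq:en} gives $\norm{w_j(T)}^2\le C\int_{T-1}^T\norm{w_j}^2dt$, and \eqref{eq:limsup} follows.
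\end{proof}

For $h>0$, problem \eqref{eq:P} is a system of ordinary differential equations, whose solutions are global by \eqref{eq:en}. The two lemmas thus show that $\PP(h,r,\K)$ has a unique global solution for every $h\ge0$, with arbitrary $L^2$ data when $h=0$.

\section{Stabilization results}
\subsection{The cubic law and its limitation}
We first show that the cubic law gives some positive decay rate for every steady state. The proof is a weighted version of the classical $L^1$ argument for scalar conservation laws; compare \cite{HS,Sh}.

\begin{lemma}\label{lm:cubic}
There are $C,\gamma_0>0$ such that, for all $r\ge0$, every solution of $\PP(0,r,0)$ satisfies $\norm{w(t)}\le Ce^{-\gamma_0t}\norm{w(0)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:a} and \eqref{eq:garding}, the equation is
\[
(w_t,v)+\nu(\nabla w,\nabla v)-(Uw+\tfrac r2w^2,\partial v)+\ip{(\tilde b+\tfrac12\no rw+c_1r^2w^2)w}v=0 .
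\]
As $|\no|\le\sqrt2$, the coefficient of $w$ in the boundary term is at least $c_0+\nu-\frac9{16}c_0\ge\nu$. Let $k=1+\norm U_{L^\infty}/\nu$ and $\varphi_\pm=M-e^{\pm k(x_1+x_2)}$, with $M$ so large that $\varphi_\pm\ge1+|\nabla\varphi_\pm|$ on $\overline\Omega$. For some $\gamma>0$,
\[
\nu\Delta\varphi_\pm+U\partial\varphi_\pm\le-\gamma\varphi_\pm,\qquad\pm\partial\varphi_\pm\le0 .
\]
Let $j_\delta$ be smooth, with $j_\delta=0$ on $(-\infty,0]$, $j_\delta'=1$ on $[\delta,\infty)$ and $0\le j_\delta''\le2/\delta$. Take $v=\pm\varphi_\pm j_\delta'(\pm w)$. The diffusion term containing $j_\delta''$ is nonnegative. The convection term containing $j_\delta''$ is bounded by $C_r\int_{\{0<|w|<\delta\}}|\nabla w|\,dx$, which tends to zero in $L^1(0,T)$ as $\delta\to0$. Integrate $(\nabla j_\delta(\pm w),\nabla\varphi_\pm)$ by parts and let $\delta\to0$. With $w_\pm=\max\{\pm w,0\}$ we obtain, in the sense of distributions,
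\begin{equation}\label{eq:L1}
\begin{aligned}
\frac d{dt}(w_\pm,\varphi_\pm)&\le(w_\pm,\nu\Delta\varphi_\pm+U\partial\varphi_\pm)\pm\frac r2(w_\pm^2,\partial\varphi_\pm)-\nu\ip{w_\pm}{\varphi_\pm+\partial_n\varphi_\pm}\\
&\le-\gamma(w_\pm,\varphi_\pm).
\end{aligned}
\end{equation}
Hence $\norm{w(t)}_{L^1}\le Ce^{-\gamma t}\norm{w(0)}$. By compactness of $V\subset L^2(\Omega)$, the right side of \eqref{eq:en} is at most $\frac c2\norm w_1^2+C\norm w_{L^1}^2$. An integration gives the result.
\end{proof}

\begin{proposition}\label{pr:barrier}
Let $\Omega$ contain a closed disc of radius $R$. Suppose that, under some control law, every sufficiently small nonnegative $w_0\in C_c^\infty(\Omega)$ gives a nonnegative solution of \eqref{eq:w} with $\norm{w(t)}\le Me^{-\alpha t}\norm{w_0}$, where $M$ is fixed. Then
\[
\alpha\le\alpha_*:=\frac{(2\sqrt2\,\nu+R\norm U_{L^\infty})^2}{\nu R^2}.
\]
\end{proposition}
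\begin{proof}
Let $x_0$ be the centre of the disc, $s=R^2-|x-x_0|^2$ and $\varphi=(s_+)^2\in W^{2,\infty}(\Omega)$. In the disc,
\[
\nu\Delta\varphi+U\partial\varphi+\alpha_*\varphi\ge8\nu R^2-(16\nu+4\sqrt2R\norm U_{L^\infty})s+\alpha_*s^2\ge0 .
\]
Since $w\ge0$, testing \eqref{eq:w} with $\varphi$ gives $\frac d{dt}(w,\varphi)\ge-\alpha_*(w,\varphi)-C\norm w^2$. If $\alpha>\alpha_*$, multiply by $e^{\alpha_*t}$ and integrate over $(0,\infty)$. This gives $(w_0,\varphi)\le C\norm{w_0}^2$, which fails for small multiples of a fixed $w_0$ with $(w_0,\varphi)>0$.
\end{proof}

By \eqref{eq:L1}, the cubic law preserves nonnegativity for every $c_0$. By the maximum principle, the same holds for bounded solutions under any pointwise law $v_2=G(x,w)$ with $G(x,0)=0$ and $G$ locally Lipschitz in $w$, uniformly in $x$.

\subsection{A compensator with bounded output}
Let $\kappa$ be a bounded smooth Lipschitz map between finite dimensional spaces which is linear near $0$. We put
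\[
\kappa_\rho(q)=\rho\,\kappa(q/\rho)\quad(0<\rho<\infty),\qquad\kappa_0=0,\qquad\kappa_\infty=\kappa'(0).
\]
These maps have a common Lipschitz constant, and $\kappa_\rho(q)$ is continuous in $\rho\in[0,\infty]$. For $\rho=\infty$, the next lemma gives a linear compensator of the kind constructed in \cite{Cu}. We need in addition that stability persists for all $\rho$.

\begin{lemma}\label{lm:comp}
Let $\mu>0$. There exist a finite dimensional space $Z\subset C_c^\infty(\Gamma_0)$, an $m\times m$ matrix $D$ with $Dq\cdot q\ge\mu|q|^2$, linear maps $L,J:Z\to\R^m$, a map $\kappa:\R^m\to Z$ as above, and $C,\gamma_1>0$ with the following property. Let $\pi$ be the orthogonal projection of $L^2(\Gamma)$ onto $Z$. For every $\rho\in[0,\infty]$, the solutions of
\begin{equation}\label{eq:ideal}
z_t+Az=Bg,\qquad q'=-Dq+L\pi z+Jg,\qquad g=\kappa_\rho(q),
\end{equation}
satisfy
\begin{equation}\label{eq:idealest}
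\int_0^\infty e^{2\gamma t}\big(\norm z^2+|q|^2\big)dt\le C\big(\norm{z(0)}^2+|q(0)|^2\big)
\end{equation}
with $\gamma=\gamma_1$. If $\rho=\infty$, this also holds with $\gamma=\mu$.
\end{lemma}
\begin{proof}
\emph{Step 1: the slow modes.} On $L^2(\Omega)$, the operator $-A$ has compact resolvent and generates an analytic semigroup. By Lemma \ref{lm:cubic} with $r=0$, the eigenvalues of $A$ have positive real part. Let $\Pi$ be the spectral projection for those with real part at most $\mu+1$. It extends to $V'$, and its range $X\subset V$ is finite dimensional. We may suppose $X\neq\{0\}$, since otherwise $\kappa=0$, $L=J=0$ and $D=(\mu+1)I$ will do. Analyticity and \eqref{eq:interp} give
\begin{equation}\label{eq:tail}
\norm{e^{-tA}(I-\Pi)v}+t^{1/4}\norm{e^{-tA}(I-\Pi)v}_\Gamma\le Ce^{-(\mu+1)t}\norm v,
\end{equation}
and the same bound holds for the adjoint semigroup.

No eigenfunction of $A$ or $A^*$ vanishes on $\Gamma_0$. Indeed, extend such a function by zero across a small part of $\Gamma_0$, and extend $U$ as an $H^2$ function. By \eqref{eq:a} the eigenvalue equation holds in the enlarged domain, so the function is zero by unique continuation. Hence there is a finite dimensional $Z\subset C_c^\infty(\Gamma_0)$ such that $\pi$ is injective on each complex eigenspace of $A$ or $A^*$ whose eigenvalue has real part at most $\mu+1$.

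Put $A_1=A|_X$ and $B_1=\Pi B|_Z$. Pole shifting and its dual give $K:X\to Z$ and $L_1:Z\to X$ such that all eigenvalues of $A_1-B_1K$ and of $A_1+L_1\pi$ have real part greater than $\mu$.

\emph{Step 2: switching off the gain.} We use the convex parametrization of stabilizing gains from \cite{BPG}. Let $Q_0,Q_1$ be the positive definite solutions of
\[
(A_1-B_1K)Q_0+Q_0(A_1-B_1K)^T=I,\qquad A_1Q_1+Q_1A_1^T=I .
\]
For $0\le s\le1$ set $Q_s=(1-s)Q_0+sQ_1$ and $K_s=(1-s)KQ_0Q_s^{-1}$. Then $K_0=K$, $K_1=0$, and
\[
(A_1-B_1K_s)Q_s+Q_s(A_1-B_1K_s)^T=I .
\]
Take a smooth $\varsigma:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\xi\in X$ put
\[
s(\xi)=\varsigma(\delta\ln|\xi|),\qquad\kappa(\xi)=K_{s(\xi)}\xi,\qquad\mathcal V(\xi)=Q_{s(\xi)}^{-1}\xi\cdot\xi .
\]
The map $\kappa$ is smooth, has compact support and equals $K$ near $0$. Since $|\nabla s|\le C\delta/|\xi|$, we can fix $\delta>0$ so small that
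\[
\nabla\mathcal V\cdot(-A_1\xi+B_1\kappa(\xi))\le-|Q_{s(\xi)}^{-1}\xi|^2+C\delta|\xi|^2\le-c|\xi|^2 .
\]
Write $[f]_\gamma$ for the $L^2(0,T)$ norm of $e^{\gamma t}f$. All constants below are independent of $T$. Using $\mathcal V$, we find $\gamma_1\in(0,\mu]$ such that
\begin{equation}\label{eq:iss}
\xi'=-A_1\xi+B_1\kappa_\rho(\xi)+f\quad\Longrightarrow\quad[\xi]_\gamma\le C\big(|\xi(0)|+[f]_\gamma\big)
\end{equation}
for $\rho=1$ and $\gamma=\gamma_1$. By scaling, this holds with the same constants for $0<\rho<\infty$. For $\rho=0$ and $\rho=\infty$ the equation is linear and stable, so \eqref{eq:iss} holds after adjusting $C$ and $\gamma_1$. For $\rho=\infty$ it also holds with $\gamma=\mu$.

\emph{Step 3: the observer.} Let $G(t)=\pi e^{-tA}(I-\Pi)B|_Z$. By \eqref{eq:tail} and its adjoint, $|G(t)|\le Ct^{-1/2}e^{-(\mu+1)t}$. The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^1(0,\infty)$, by the Weierstrass theorem. Given $\delta'>0$, we can therefore choose finitely many linear maps $M_j:Z\to Z$ with
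\[
\int_0^\infty e^{\mu t}\Big|G(t)-\sum_jM_je^{-(\mu+j)t}\Big|\,dt\le\delta' .
\]
Let $q=(\xi,(\eta_j)_j)$ with $\xi\in X$ and $\eta_j\in Z$. Set $g=\kappa_\rho(\xi)$ and
\[
\xi'=-A_1\xi+B_1g+L_1\Big(\pi z-\pi\xi-\sum_jM_j\eta_j\Big),\qquad\eta_j'=-(\mu+j)\eta_j+g .
\]
This has the form \eqref{eq:ideal}. The matrix $D$ is block triangular and its eigenvalues have real part greater than $\mu$. Thus $Dq\cdot q\ge\mu|q|^2$ in suitable linear coordinates.

Put $e=\Pi z-\xi$, $d=\pi(I-\Pi)z-\sum_jM_j\eta_j$ and $I_0=\norm{z(0)}+|q(0)|$. Then
\[
e'=-(A_1+L_1\pi)e-L_1d,\qquad\xi'=-A_1\xi+B_1\kappa_\rho(\xi)+L_1(\pi e+d).
\]
Duhamel's formula, \eqref{eq:tail} and Young's convolution inequality give $[d]_\gamma\le C_{\delta'}I_0+\delta'[g]_\gamma$. The last two equations and \eqref{eq:iss} give
\[
[g]_\gamma+[\xi]_\gamma+[e]_\gamma\le C_{\delta'}I_0+C[d]_\gamma ,
\]
where $C$ is independent of $\delta'$. Choose $\delta'=1/(2C)$. Then these three quantities are bounded by a multiple of $I_0$. So are $[\eta_j]_\gamma$ and, by \eqref{eq:tail} and its adjoint, $[(I-\Pi)z]_\gamma$. This proves \eqref{eq:idealest}.
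\end{proof}

\subsection{Construction of the feedback control law}
We now store $q$ in the solution. The motivation is the Kre\u{\i}n--von Neumann Laplacian, whose nonlocal boundary condition makes every harmonic function stationary; see \cite{AS}.

Choose an open arc $\Gamma_1\Subset\Gamma_0$ and $\omega\in C^\infty(\overline\Omega)$ such that $\omega=1$ on $\Gamma_1$ and $\omega|_\Gamma$ has compact support in $\Gamma_0$. The space
\[
\mathcal H=\{p\in H^2(\Omega):\ \Delta p=0,\ \partial_np\in C_c^\infty(\Gamma_1)\}
\]
is infinite dimensional, because every Neumann datum in $C_c^\infty(\Gamma_1)$ with mean zero occurs. Let $p_1,p_2,\dots$ be an $L^2(\Omega)$-orthonormal sequence in $\mathcal H$. With $m$ and $Z$ as in Lemma \ref{lm:comp}, define for $k\ge1$ and $y,\tilde y\in\R^m$
\begin{gather*}
Hy=\sum_{i=1}^my_ip_{k+i},\qquad\Phi y=\nu\partial_nHy+\omega\tilde bHy,\qquad\Psi y=\nu\partial_nHy+\omega bHy,\\
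E=A^{-1}B\Phi,\qquad\tilde E=(A^*)^{-1}B\Psi,\qquad\Lambda y\cdot\tilde y=a(Ey,\tilde E\tilde y).
\end{gather*}
The inverses exist by the Fredholm alternative, since $0$ is not an eigenvalue of $A$. We have $\norm{Hy}=|y|$, $\Phi y,\Psi y\in H_0^1(\Gamma_0)$, and
\begin{equation}\label{eq:E}
a(Ey,v)=\ip{\Phi y}v,\qquad a(v,\tilde Ey)=\ip{\Psi y}v\qquad\forall v\in V .
\end{equation}
In this subsection, $o(1)$ denotes a quantity bounded in modulus by a sequence that depends only on $k$ and the fixed data and tends to zero as $k\to\infty$.

\begin{lemma}\label{lm:harm}
There is $C_0$, independent of $\mu$, $m$ and $k$, such that
\begin{equation}\label{eq:h1}
\norm{Ey-Hy}_1+\norm{\tilde Ey-Hy}_1\le C_0|y| .
\end{equation}
Moreover,
\begin{gather}
\norm{Ey-Hy}+\norm{\tilde Ey-Hy}+\norm{Hy}_{-1}+\norm{\pi Ey}_\Gamma+\norm{\pi\tilde Ey}_\Gamma=o(1)|y|,\label{eq:h2}\\
|y|+\norm{Hy}_\Gamma=o(1)\norm{Hy}_1 .\label{eq:h3}
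\end{gather}
For large $k$ we have $\Lambda y\cdot y\ge\frac\nu4\norm{Hy}_1^2$, and $W=\Phi\Lambda^{-1}$ satisfies
\begin{equation}\label{eq:h4}
\ip{Wf}{\tilde Ey}=f\cdot y,\qquad\norm{BWf}_{-1}=o(1)|f| .
\end{equation}
\end{lemma}
\begin{proof}
Let $p=Hy$. Since $(1-\omega)\partial_np=0$, testing $\Delta p=0$ with $(1-\omega)^2p$ gives $\norm{\nabla((1-\omega)p)}=\norm{p\nabla\omega}$. Hence $\norm{(1-\omega)p}_\Gamma\le C\norm p$. By the two expressions in \eqref{eq:a},
\begin{align*}
a(p-Ey,v)&=-(Up,\partial v)+\ip{(1-\omega)\tilde bp}v,\\
a(v,p-\tilde Ey)&=(\partial(Uv),p)+\ip{(1-\omega)bp}v .
\end{align*}
Both right sides are bounded by $C\norm p\norm v_1$. Thus $Ey-p$ and $\tilde Ey-p$ are the images of $p$ under two fixed bounded linear maps from $(\mathcal H,\norm\cdot)$ to $V$. This proves \eqref{eq:h1}.

Since $p_j\rightharpoonup0$ in $L^2(\Omega)$, we have $p_j\to0$ in $V'$. The images of $p_j$ under the two maps tend to zero weakly in $V$, hence strongly in $L^2(\Omega)$ and $L^2(\Gamma)$. For $\phi\in Z$ choose $\zeta\in C^\infty(\overline\Omega)$ with $\zeta=0$ and $\partial_n\zeta=\phi$ on $\Gamma$. Then $\ip\phi{p_j}=(\Delta\zeta,p_j)\to0$. This proves \eqref{eq:h2}, and \eqref{eq:h3} follows from \eqref{eq:interp}.

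By \eqref{eq:garding} and \eqref{eq:h1}, $\Lambda y\cdot y\ge\frac\nu2\norm{Hy}_1^2-C|y|\norm{Hy}_1$. With \eqref{eq:h3}, this gives the lower bound. The identity in \eqref{eq:h4} follows from \eqref{eq:E}. Finally, for $x=\Lambda^{-1}f$ we have $\frac\nu4\norm{Hx}_1^2\le f\cdot x=o(1)|f|\norm{Hx}_1$. Therefore $\norm{BWf}_{-1}\le C\norm{Ex}_1=o(1)|f|$.
\end{proof}

By \eqref{eq:garding} and \eqref{eq:h1} there is $\mu_0$, independent of $\mu$, $m$ and $k$, such that
\begin{equation}\label{eq:mu0}
a(z,z+Ey-\tilde Ey)\ge\tfrac\nu4\norm z_1^2-\mu_0(\norm z^2+|y|^2)\qquad\forall z\in V,\ y\in\R^m .
\end{equation}
Given the desired rate $\alpha>0$, we fix from now on
\[
\beta=\alpha+1,\qquad\mu=\max\{\alpha+4,\ \mu_0+2\},
\]
together with the corresponding objects of Lemma \ref{lm:comp}.

For $w\in L^2(\Gamma)$ define $y=y(w)\in\R^m$ by
\[
\Lambda y\cdot\tilde y=\ip w{\Psi\tilde y}\qquad\forall\tilde y\in\R^m .
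\]
Let $Y\subset H^1_0(\Gamma_0)$ be the finite dimensional space spanned by $Z$ and the ranges of $\Phi$ and $\Psi$. Let $\pi_Y$ be the orthogonal projection of $L^2(\Gamma)$ onto $Y$. Choose $\Theta\in C_c^\infty(\R)$ with $0\le\Theta\le1$ and $\Theta=1$ near $0$. For $\sigma,\rho\in[0,\infty]$ define
\begin{equation}\label{eq:Ksr}
\begin{gathered}
\K_{\sigma,\rho}(w)=\vartheta\,(\Phi y+g+Wf),\qquad\vartheta=\Theta(\norm{\pi_Yw}_\Gamma/\sigma),\\
g=\kappa_\rho(y),\qquad f=-Dy+L\pi w+Jg,
\end{gathered}
\end{equation}
with $\vartheta=0$ if $\sigma=0$ and $\vartheta=1$ if $\sigma=\infty$. The term $\Phi y$ holds the stored vector $y$, the term $Wf$ updates it, and $g$ acts on the slow modes.

For fixed $k$, the expression $\Phi y+g+Wf$ is a Lipschitz function of $\pi_Yw$, uniformly in $\rho$, and it vanishes at $0$. It is thus $O(\sigma)$ on the support of $\vartheta$, while $\vartheta$ has Lipschitz constant $O(1/\sigma)$. Hence the maps $\K_{\sigma,\rho}$ have a common Lipschitz constant. For each $w$, the value $\K_{\sigma,\rho}(w)$ is continuous in $(\sigma,\rho)\in[0,\infty]^2$, and
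\begin{equation}\label{eq:scale}
\K_{\sigma,\rho}(rw)=r\K_{\sigma/r,\rho/r}(w)\quad(r>0),\qquad\norm{\K_{\sigma,\rho}(w)}_{L^\infty(\Gamma)}\le C_k\sigma .
\end{equation}
If $0<\sigma,\rho<\infty$, then $\K_{\sigma,\rho}$ has the form \eqref{eq:K}, with $(\phi_j)$ an orthonormal basis of $Y$. Near $0$ it then coincides with the linear map $\K_{\infty,\infty}$.

\begin{lemma}\label{lm:static}
Let $k$ be sufficiently large. There are $C,\gamma_2>0$ such that, whenever $\rho=0$ or $\sigma=\infty$, the solutions of $\PP(0,0,\K_{\sigma,\rho})$ satisfy
\[
\norm{w(t)}\le Ce^{-\gamma_2t}\norm{w(0)} .
\]
If $\sigma=\rho=\infty$, then $\gamma_2$ may be replaced by $\mu-1$.
\end{lemma}
\begin{proof}
The constants in this proof are independent of $\sigma$, $\rho$ and large $k$.

\emph{Step 1: an energy inequality.} Put $z=w-Ey$. By \eqref{eq:E} and the definition of $y$,
\begin{equation}\label{eq:orth}
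a(z,\tilde E\tilde y)=0\qquad\forall\tilde y\in\R^m,
\end{equation}
and the equation becomes
\begin{equation}\label{eq:cl}
(w_t,v)+a(z,v)+(1-\vartheta)\,a(Ey,v)=\vartheta\ip{g+Wf}v .
\end{equation}
Take $v=w$. By \eqref{eq:orth}, $a(z,w)$ equals the left side of \eqref{eq:mu0}. Next, $\Phi y-\Psi y=\omega U\no Hy$, so Lemma \ref{lm:harm} gives
\[
a(Ey,w)=\Lambda y\cdot y+\ip{\omega U\no Hy}{z+Ey}\ge\tfrac\nu8\norm{Hy}_1^2+\mu|y|^2-o(1)\norm z_1^2 .
\]
For the right side, note that $\norm{\pi w-\pi z}_\Gamma=o(1)|y|$ and $|f|+\norm{w-\tilde Ey}_1\le C(\norm z_1+|y|)$. From \eqref{eq:h4} and $Dy\cdot y\ge\mu|y|^2$ we get
\begin{align*}
\ip{g+Wf}w&=\ip g{\pi w}+f\cdot y+o(1)(\norm z_1^2+|y|^2)\\
&\le-(\mu-1)|y|^2+C(\norm z_\Gamma^2+\norm g_\Gamma^2)+o(1)\norm z_1^2 .
\end{align*}
Since $0\le\vartheta\le1$ and $\mu\ge\mu_0+2$, these estimates and \eqref{eq:interp} imply
\begin{equation}\label{eq:key}
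\frac d{dt}\norm w^2+c\big(\norm z_1^2+|y|^2+(1-\vartheta)\norm{Ey}_1^2\big)\le C(\norm z^2+\norm g_\Gamma^2).
\end{equation}
By \eqref{eq:h2}, $\norm w^2=\norm z^2+|y|^2+o(1)(\norm z_1^2+|y|^2)$. As $\norm g_\Gamma\le C|y|$, we also obtain
\begin{equation}\label{eq:key2}
\frac d{dt}\norm w^2+c\big(\norm z_1^2+|y|^2+(1-\vartheta)\norm{Ey}_1^2\big)\le C\norm w^2 .
\end{equation}

\emph{Step 2: the limit $k\to\infty$.} Fix $T\ge1$. Consider any sequence of indices $k\to\infty$, parameters $(\sigma_k,\rho_k)$ as in the statement, and solutions with $\norm{w_k(0)}=1$. We attach the index $k$ to all associated quantities and pass to subsequences freely. We may assume that $\rho_k\to\rho$, and that either all $\rho_k=0$ or all $\sigma_k=\infty$.

By \eqref{eq:key2}, $w_k$ is bounded in $L^\infty(0,T;L^2)$ and $y_k$ in $L^2(0,T)$. Also $z_k$ and $(1-\vartheta_k)E_ky_k$ are bounded in $L^2(0,T;V)$. By \eqref{eq:cl} and \eqref{eq:h4}, $(w_k)_t$ is bounded in $L^2(0,T;V')$. Hence $w_k$ converges in $C([0,T];V')$ to some $z$ with $\norm{z(0)}\le1$.

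By \eqref{eq:h2}, $E_ky_k\to0$ in $L^2(0,T;V')$. It follows that $(1-\vartheta_k)E_ky_k\rightharpoonup0$ and $z_k\rightharpoonup z$ in $L^2(0,T;V)$. By \eqref{eq:interp}, $z_k\to z$ strongly in $L^2(0,T;L^2)$ and in $L^2(\Sigma_T)$. Finally, $BW_kf_k\to0$ in $L^2(0,T;V')$.

If all $\rho_k=0$, then $g_k=0$ and \eqref{eq:cl} gives $z_t+Az=0$. Thus $z$ is the first component of a solution of \eqref{eq:ideal} with $\rho=0$ and $q(0)=0$.

If all $\sigma_k=\infty$, then $\vartheta_k=1$. Define $q_k$ by $q_k\cdot\tilde y=(w_k,\tilde E_k\tilde y)$. By \eqref{eq:h2}, $|q_k(0)|\le2$ and $|q_k-y_k|=o(1)(\norm{z_k}_1+|y_k|)$. Taking $v=\tilde E_k\tilde y$ in \eqref{eq:cl}, and using \eqref{eq:orth}, \eqref{eq:h2} and \eqref{eq:h4}, we find
\[
|q_k'-f_k|=o(1)\norm{g_k}_\Gamma .
\]
So $q_k$ is bounded in $H^1(0,T)$ and converges uniformly to some $q$. Then $y_k\to q$, $g_k\to\kappa_\rho(q)$ and $\pi w_k\to\pi z$ in $L^2(0,T)$. Hence $(z,q)$ solves \eqref{eq:ideal}.

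\emph{Step 3: conclusion.} By \eqref{eq:key} and $\norm{w_k}\le\norm{z_k}+2|y_k|$, there is $\gamma\in(0,\gamma_1]$ such that
\[
e^{2\gamma T}\norm{w_k(T)}^2\le1+C\int_0^Te^{2\gamma t}(\norm{z_k}^2+\norm{g_k}_\Gamma^2)\,dt .
\]
Step 2 and \eqref{eq:idealest} give $\limsup\norm{w_k(T)}\le Ce^{-\gamma T}$. If $\sigma_k=\rho_k=\infty$, then \eqref{eq:key2} and \eqref{eq:idealest} give the stronger bound
\[
\limsup\norm{w_k(T)}^2\le C\int_{T-1}^T(\norm z^2+|q|^2)\,dt\le Ce^{-2\mu T}.
\]
Here $C$ and $\gamma$ depend neither on $T$ nor on the sequence. Fix $T$ so that the two bounds for $\limsup\norm{w_k(T)}$ are less than $\frac12$ and $e^{-(\mu-1)T}$, respectively.

Since the sequence was arbitrary, for all large $k$ every solution with $\norm{w(0)}=1$ satisfies $\norm{w(T)}\le\frac12$, and $\norm{w(T)}\le e^{-(\mu-1)T}$ if $\sigma=\rho=\infty$. The parameter sets in question are invariant under the scaling \eqref{eq:scale}. The same contraction factors therefore hold for data of any size. Iteration and \eqref{eq:key2} finish the proof.
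\end{proof}

We fix such a $k$ for the rest of the paper.

\subsection{Global stabilization at the prescribed rate}
\begin{lemma}\label{lm:global}
There are $\varepsilon_0,h_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ there is $C$ such that, for $0\le h\le h_0$, all solutions of $\PP(h,1,\K_{\varepsilon,\varepsilon^2})$ satisfy
\begin{gather}
\norm{w(t)}\le Ce^{-(\beta+1)t}\norm{w(0)}\quad(t\ge0),\qquad\norm{w(t)}\le Ce^{-(\beta+1)t}\quad(t\ge1),\label{eq:decay}\\
\int_0^\infty e^{2\beta t}\big(\norm w_1^2+\norm w_{L^4(\Gamma)}^4\big)dt\le C\norm{w(0)}^2 .\label{eq:int}
\end{gather}
The first bound in \eqref{eq:decay} also holds for the linear problem $\PP(h,0,\K_{\infty,\infty})$, $0\le h\le h_0$.
\end{lemma}
\begin{proof}
We claim that there are $T\ge1$ and $\varepsilon_0,h_0,\delta_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $h\le h_0$,
\begin{align}
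\norm{w(T)}&\le\tfrac12\norm{w(0)}&&\text{for all initial data},\label{eq:c1}\\
\norm{w(T)}&\le e^{-(\mu-2)T}\norm{w(0)}&&\text{if }\norm{w(0)}\le\delta_0\varepsilon^2 .\label{eq:c2}
\end{align}
Let $\ell$ be the common Lipschitz constant of the maps $\K_{\sigma,\rho}$. Consider the solutions covered by Lemmas \ref{lm:cubic} and \ref{lm:static} with $\norm{w(0)}\le1$. Choose $T$ so large that the right side of \eqref{eq:limsup} is less than $\frac14$ for all of them, and less than $e^{-2(\mu-2)T}$ when $\sigma=\rho=\infty$.

Suppose that \eqref{eq:c1} fails for solutions $w_j$ with $\varepsilon_j\to0$ and $h_j\to0$. Put $r_j=\norm{w_j(0)}$. By Lemma \ref{lm:energy}, $0<r_j\le2R_0$. By \eqref{eq:scale}, $w_j/r_j$ solves $\PP(h_j,r_j,\K_{\sigma_j,\rho_j})$ with
\[
\sigma_j=\varepsilon_j/r_j,\qquad\rho_j=\varepsilon_j\sigma_j .
\]
Along a subsequence, $w_j(0)/r_j$ converges weakly and $(r_j,\sigma_j,\rho_j)\to(r,\sigma,\rho)$. If $r>0$, then $\sigma=0$ and the limit problem is that of Lemma \ref{lm:cubic}. If $r=0$, then either $\sigma=\infty$, or $\sigma<\infty$ and consequently $\rho=0$. The limit problem is then that of Lemma \ref{lm:static}. In all cases Lemma \ref{lm:compact} gives $\limsup\norm{w_j(T)}/r_j<\frac12$, a contradiction.

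If \eqref{eq:c2} fails along a sequence with $\varepsilon_j$, $h_j$ and $r_j/\varepsilon_j^2$ tending to zero, then $r=0$ and $\sigma=\rho=\infty$. Lemma \ref{lm:compact} again gives a contradiction. Applied to $\PP(h_j,0,\K_{\infty,\infty})$, it likewise gives the inequality in \eqref{eq:c2} for all solutions of the linear problem when $h$ is small.

Now fix $\varepsilon\le\varepsilon_0$. Since $\norm{w(1)}\le R_0$, repeated use of \eqref{eq:c1} gives a time $t_*$, independent of $h$ and $w(0)$, with $\norm{w(t_*)}\le\delta_0\varepsilon^2$. From then on \eqref{eq:c2} can be iterated. On intervals of bounded length, $\norm w$ grows at most by a fixed factor, by \eqref{eq:en}. As $\mu-2\ge\beta+1$, this proves \eqref{eq:decay}, and the linear case follows in the same way. Multiplying \eqref{eq:en} by $e^{2\beta t}$ and integrating gives \eqref{eq:int}.
\end{proof}

From now on, $\K=\K_{\varepsilon,\varepsilon^2}$ with a fixed $\varepsilon\le\varepsilon_0$. We call $w_0$ \emph{compatible} if $w_0\in H^2(\Omega)$ and $\partial_nw_0=v_2(w_0)$ on $\Gamma$. Every function in $C_c^\infty(\Omega)$ is compatible. Put $\lambda=\beta+2$, and let $A_0$ be the self-adjoint operator of the form $a_0(w,v)=\nu(\nabla w,\nabla v)+\lambda(w,v)$. The closed loop equation is $w_t+A_0w=\N(w)$, where
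\begin{equation}\label{eq:N}
\begin{aligned}
(\N(w),v)&=\big(\lambda w-\partial(Uw+\tfrac12w^2),v\big)+\nu\ip{v_2(w)}v\\
&=\lambda(w,v)+(Uw+\tfrac12w^2,\partial v)-\ip{\tilde bw+\tfrac12\no w^2+c_1w^3-\K(w)}v .
\end{aligned}
\end{equation}

\begin{lemma}\label{lm:reg}
Let $w_0$ be compatible. The solution of $\PP(0,1,\K)$ belongs to $H^1(0,T;V)$ for every $T$, and
\begin{align}
\norm{w(t)}_2+\norm{w_t(t)}&\le Ce^{-\beta t},&&t\ge0,\label{eq:H2}\\
\norm{w(t)-w(s)}_2&\le Ce^{-\beta s}(t-s)^{1/2}\tau(s)^{-1/2},&&0<s<t.\label{eq:holder}
\end{align}
The constant $C$ depends on $w_0$ only through a bound for $\norm{w_0}_2$. For $t\ge1$, the constant in \eqref{eq:H2} depends on $w_0$ only through a bound for $\norm{w_0}$.
\end{lemma}
\begin{proof}
By compatibility, the constant function $t\mapsto w_0$ solves the equation with an additional source in $L^2(\Omega)$. The proof of \eqref{eq:diff} then gives $\norm{w(s)-w_0}\le Cs$ for $s\le1$. Applying \eqref{eq:diff} to $w(\cdot+s)-w$, we find $w_t\in L^\infty(0,T;L^2)\cap L^2(0,T;V)$. Since $\N:V\to V'$ is continuously differentiable,
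\begin{equation}\label{eq:wt}
w_{tt}+A_0w_t=\N'(w)w_t\quad\text{in }L^2(0,T;V').
\end{equation}
Thus $w_t\in C([0,T];L^2)$, and $\norm{w_t(0)}$ is bounded in terms of $\norm{w_0}_2$.

In this paragraph the constants depend on $w_0$ only through $\norm{w_0}$. Testing \eqref{eq:wt} with $w_t$ gives, as in \eqref{eq:diff},
\[
\frac d{dt}\norm{w_t}^2+c\norm{w_t}_1^2\le C(1+\norm w_1^2)\norm{w_t}^2 .
\]
From \eqref{eq:en} we have
\begin{equation}\label{eq:H1}
\norm w_1^2+\norm w_{L^4(\Gamma)}^4\le C\norm w(\norm w+\norm{w_t}).
\end{equation}
Together with \eqref{eq:N}, this yields
\[
\norm{w_t}_{-1}^2\le C\norm w_1^2\big(1+\norm w^4_{L^4(\Gamma)}\big)\le C\norm w_1^2(1+\norm{w_t}).
\]
Let $\psi=1$ or $\psi=\tau$, and put $\mathcal E=\psi^4e^{2\beta t}\norm{w_t}^2$. By \eqref{eq:interp}, for any $\delta>0$,
\[
\psi^3\norm{w_t}^2\le\delta\psi^4\norm{w_t}_1^2+C_\delta\psi^2\norm{w_t}_{-1}^2\le\delta\psi^4\norm{w_t}_1^2+C_\delta\norm w_1^2(1+\psi^4\norm{w_t}^2).
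\]
It follows that $\mathcal E'\le C\norm w_1^2(e^{2\beta t}+\mathcal E)$. By \eqref{eq:int} and Gr\"onwall's inequality, $\mathcal E\le C(1+\mathcal E(0))$. With \eqref{eq:H1} and \eqref{eq:decay} we obtain $\norm{w_t}+\norm w_1\le Ce^{-\beta t}$, with constants as in the statement: use $\psi=1$ for $t\ge0$, and $\psi=\tau$ for $t\ge1$.

The domain of $A_0^{3/8}$ is $H^{3/4}(\Omega)$, which embeds in $L^4(\Omega)$ and has traces in $L^2(\Gamma)$. In the first line of \eqref{eq:N}, the interior term is bounded in $L^{4/3}(\Omega)$ and the boundary term in $L^2(\Gamma)$. Hence $A_0^{5/8}w=A_0^{-3/8}(\N(w)-w_t)$ is bounded in $L^2(\Omega)$. By \eqref{eq:ell} and interpolation, $w$ is bounded in $H^{5/4}(\Omega)\subset L^\infty(\Omega)$. Now \eqref{eq:ell} gives $\norm w_2\le C(\norm{w_t}+\norm w_1)$, which proves \eqref{eq:H2}.

By \eqref{eq:H2}, $\norm{A_0^{-3/8}\N'(w)w_t}\le C\norm{w_t}_1$. For $0<t-t_0\le1$, Duhamel's formula for \eqref{eq:wt} therefore gives
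\[
\norm{w_t(t)}_1\le C(t-t_0)^{-1/2}\norm{w_t(t_0)}+C\int_{t_0}^t(t-s)^{-7/8}\norm{w_t(s)}_1\,ds .
\]
By the singular Gr\"onwall inequality \cite[Lemma 7.1.1]{He}, the integral may be dropped at the cost of a larger $C$. With $t_0=t-\tau(t)$ we get $\norm{w_t(t)}_1\le C\tau(t)^{-1/2}e^{-\beta t}$. Next use Duhamel's formula on $[s,t]$ and the bound $\norm{(e^{-\delta A_0}-I)v}\le C\delta^{1/2}\norm v_1$. For $t-s\le1$ this gives
\[
\norm{w_t(t)-w_t(s)}+\norm{w(t)-w(s)}_1\le C(t-s)^{1/2}\sup_{[s,t]}\norm{w_t}_1 .
\]
By \eqref{eq:ell}, \eqref{eq:H2} and the multiplier property of $H^2(\Omega)$, a multiple of the left side bounds $\norm{w(t)-w(s)}_2$. This proves \eqref{eq:holder} for $t-s\le1$. For $t-s\ge1$ it follows from \eqref{eq:H2}.
\end{proof}

\begin{theorem}\label{th:cont}
Assume {\bf(A)}, and let $c_0,\alpha,\delta>0$. There is a correction $\K$ of the form \eqref{eq:K}, with $\norm{\K(v)}_{L^\infty(\Gamma)}\le\delta$ for all $v$, such that the following holds. For every $w_0\in L^2(\Omega)$, problem \eqref{eq:w}--\eqref{eq:law} has a unique weak solution, and
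\begin{gather*}
\norm{w(t)}^2+e^{-2\alpha t}\int_0^te^{2\alpha s}\big(\norm w_1^2+\norm w_{L^4(\Gamma)}^4\big)ds\le Ce^{-2\alpha t}\norm{w_0}^2\qquad(t\ge0),\\
\norm{w(t)}_2+\norm{v_2(t)}_{L^\infty(\Gamma)}\le Ce^{-\alpha t}\qquad(t\ge2),
\end{gather*}
with $C$ independent of $w_0$. If $w_0$ is compatible, then also $\norm{w(t)}_2+\norm{w_t(t)}\le C(\norm{w_0}_2)e^{-\alpha t}$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Choose $\varepsilon\le\varepsilon_0$ with $C_k\varepsilon\le\delta$, where $C_k$ is the constant in \eqref{eq:scale}. The first and last estimates follow from Lemmas \ref{lm:global} and \ref{lm:reg}. For the second, recall that $\norm{w(1)}\le R_0$. Approximate $w(1)$ in $L^2(\Omega)$ by functions in $C_c^\infty(\Omega)$, apply the last assertion of Lemma \ref{lm:reg}, and pass to the limit by \eqref{eq:diff}. The bound for $v_2$ follows from $H^2(\Omega)\subset C(\overline\Omega)$.
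\end{proof}

\section{Finite element method}
Let $\{\mathcal T_h\}$ be a quasi-uniform family of triangulations covering $\overline\Omega$ exactly. If $\Gamma$ is curved, boundary triangles have a curved edge. Let $V_h$ consist of the continuous functions that are affine on each element. We use only that $V_h$ contains the affine functions and has the standard properties
\begin{equation}\label{eq:fe}
\begin{gathered}
\norm{v-I_hv}+h\norm{v-I_hv}_1\le Ch^2\norm v_2,\qquad\norm{I_hv}_{L^\infty}\le C\norm v_2,\\
\norm\chi_1+\norm\chi_{L^\infty}\le Ch^{-1}\norm\chi\qquad(\chi\in V_h),
\end{gathered}
\end{equation}
where $I_h$ is the nodal interpolant. The semidiscrete problem is $\PP(h,1,\K)$: find $w_h(t)\in V_h$ with $w_h(0)=w_{0h}$ and
\begin{equation}\label{eq:sd}
(w_{ht},\chi)+a(w_h,\chi)+(w_h\partial w_h,\chi)+c_1\ip{w_h^3}\chi=\ip{\K(w_h)}\chi\qquad\forall\chi\in V_h .
\end{equation}
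The discrete control is $v_{2h}=v_2(w_h)$, so the same law serves on every mesh. The coefficients contain $u^\infty$ itself, as in the scheme used for the computations in \cite[Section 5]{KP}.

\begin{theorem}\label{th:disc}
Assume {\bf(A)} and \eqref{eq:fe}, and let $\K$ be the correction constructed for Theorem \ref{th:cont}. There are $h_0,C>0$, independent of the initial data, such that for $h\le h_0$ and every $w_{0h}\in V_h$,
\[
\norm{w_h(t)}^2+e^{-2\alpha t}\int_0^te^{2\alpha s}\big(\norm{w_h}_1^2+\norm{w_h}_{L^4(\Gamma)}^4\big)ds\le Ce^{-2\alpha t}\norm{w_{0h}}^2\qquad(t\ge0),
\]
and $\norm{w_h(t)}\le Ce^{-\alpha t}$ for $t\ge1$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lm:global} with $h>0$.
\end{proof}

\begin{remark}
The semidiscrete analysis in \cite{KP} uses a discrete steady state in the coefficients. Theorem \ref{th:disc} remains true if $U$ is replaced in $a$ and $b$ by any $U_h\in V_h$ with $\norm{U-U_h}_{L^\infty}\to0$. Indeed, by the second expression in \eqref{eq:a}, the modified forms converge to $a$ in norm on $V\times V$. The proofs of Lemmas \ref{lm:energy}, \ref{lm:compact} and \ref{lm:global} are then unchanged. The error estimates below concern \eqref{eq:sd} only.
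\end{remark}

\subsection{Error estimates}
Let $w_0$ be compatible and $h\le h_0$. Constants may now depend on $\norm{w_0}_2$, but not on $h$ or $t$. Define $R_h:V\to V_h$ by $a_0(v-R_hv,\chi)=0$ for all $\chi\in V_h$. Then
\begin{equation}\label{eq:ritz}
\norm{v-R_hv}+h\norm{v-R_hv}_1\le Ch^2\norm v_2,\qquad|\ip{v-R_hv}\psi|\le Ch^2\norm v_2\norm\psi_{1/2}.
\end{equation}
The $H^1$ bound is C\'ea's lemma. The others follow by duality, as in \cite{DD}: with $z$ as in \eqref{eq:ell}, we have $(f,v-R_hv)+\ip\psi{v-R_hv}=a_0(z-I_hz,v-R_hv)$. By \eqref{eq:fe}, also $\norm{R_hv}_{L^\infty}\le C\norm v_2$.

To avoid $H^2$ bounds for $w_t$, we compare $w_h$ with the parabolic projection $\tilde w_h(t)\in V_h$ defined by
\[
(\tilde w_{ht},\chi)+a_0(\tilde w_h,\chi)=(\N(w),\chi)\quad\forall\chi\in V_h,\qquad\tilde w_h(0)=R_hw_0 .
\]
We estimate it by the semigroup method described in \cite{Th}.

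\begin{lemma}\label{lm:proj}
For $t>0$ we have $\norm{\tilde w_h}_{L^\infty}\le Ce^{-\beta t}$ and
\[
\norm{w-\tilde w_h}+h\norm{w-\tilde w_h}_1+\tau^{1/4}\norm{\N(w)-\N(\tilde w_h)}_{-1}\le Ch^2e^{-\beta t}.
\]
\end{lemma}
\begin{proof}
Put $\eta=w-R_hw$ and $\zeta=\tilde w_h-R_hw$. Let $A_h$ be the operator of $a_0$ on $V_h$, let $S_h(t)=e^{-tA_h}$, and let $P_h$ be the $L^2$ projection onto $V_h$. Then $\zeta_t+A_h\zeta=P_h\eta_t$ and $\zeta(0)=0$. Integration by parts in Duhamel's formula gives
\[
\zeta(t)=S_h(t)P_h(\eta(t)-\eta(0))+\int_0^tA_hS_h(t-s)P_h(\eta(t)-\eta(s))\,ds .
\]
The operator $A_h$ is self-adjoint and $A_h\ge\beta+2$. By the spectral theorem and \eqref{eq:interp},
\[
\norm{A_h^jS_h(t)\chi}+t^{1/4}\norm{A_h^jS_h(t)\chi}_\Gamma\le Ct^{-j}e^{-(\beta+1)t}\norm\chi,\qquad j=0,1 .
\]
By \eqref{eq:ritz} and Lemma \ref{lm:reg}, $\norm{\eta(t)-\eta(0)}\le Ch^2$ and $\norm{\eta(t)-\eta(s)}\le Ch^2e^{-\beta s}(t-s)^{1/2}\tau(s)^{-1/2}$. Also
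\[
\int_0^t(t-s)^{-1/2-\gamma}e^{-(t-s)}\tau(s)^{-1/2}ds\le C\tau(t)^{-\gamma}\qquad\text{for }\gamma=0,\tfrac14 .
\]
Consequently $\norm\zeta+\tau^{1/4}\norm\zeta_\Gamma\le Ch^2e^{-\beta t}$. With \eqref{eq:fe} and \eqref{eq:ritz}, this gives the bounds in $L^\infty$, $L^2$ and $H^1$.

The second line of \eqref{eq:N} now shows that
\[
\norm{\N(\tilde w_h)-\N(R_hw)}_{-1}\le C(\norm\zeta+\norm\zeta_\Gamma).
\]
In $(\N(w)-\N(R_hw),v)$, the interior terms are bounded by $C\norm\eta\norm v_1$. By Taylor's formula, the boundary terms are bounded by
\[
|\ip\eta{(\tilde b+\no w+3c_1w^2)v}|+C\ip{\eta^2}{|v|}+C\norm v_\Gamma\max_j|\ip\eta{\phi_j}| .
\]
The first and third terms are at most $Ch^2e^{-\beta t}\norm v_1$, by \eqref{eq:ritz}. The second is at most $C\norm\eta_1^2\norm v_1$, which obeys the same bound.
\end{proof}

\begin{lemma}\label{lm:lin}
Suppose that $\theta(t)\in V_h$ satisfies
\begin{equation}\label{eq:theta}
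(\theta_t,\chi)+a(\theta,\chi)-\ip{\K_{\infty,\infty}\theta}\chi=(\mathcal R,\chi)\qquad\forall\chi\in V_h .
\end{equation}
Then
\[
e^{2\alpha t}\norm{\theta(t)}^2+\int_0^te^{2\alpha s}\norm\theta_1^2\,ds\le C\norm{\theta(0)}^2+C\int_0^te^{2\alpha s}\norm{\mathcal R}_{-1}^2\,ds .
\]
\end{lemma}
\begin{proof}
Let $\theta_1$ solve \eqref{eq:theta} with $\lambda_1(\theta_1,\chi)$ added on the left, and with $\theta_1(0)=\theta(0)$. For a large fixed $\lambda_1$, the choice $\chi=e^{2\alpha t}\theta_1$ proves the estimate for $\theta_1$. The difference $\theta-\theta_1$ solves \eqref{eq:theta} with source $\lambda_1\theta_1$ and zero initial value. Duhamel's formula and the last assertion of Lemma \ref{lm:global} give
\[
\int_0^te^{2\alpha s}\norm{\theta-\theta_1}^2ds\le C\int_0^te^{2\alpha s}\norm{\theta_1}^2ds .
\]
So $\int_0^te^{2\alpha s}\norm\theta^2ds$ has the required bound. Taking $\chi=e^{2\alpha t}\theta$ in \eqref{eq:theta} now gives the result.
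\end{proof}

\begin{theorem}\label{th:err}
Under the hypotheses of Theorem \ref{th:disc}, let $w_0\in H^2(\Omega)$ be compatible and let $\norm{w_0-w_{0h}}\le Ch^2\norm{w_0}_2$. For all $h\le h_0$ and $t\ge0$,
\[
\norm{w(t)-w_h(t)}+h\norm{w(t)-w_h(t)}_1\le Ch^2e^{-\alpha t},\qquad\norm{v_2(t)-v_{2h}(t)}_\Gamma\le Ch^{3/2}e^{-\alpha t}.
\]
The constant $C$ is independent of $h$ and $t$, and depends on $w_0$ only through a bound for $\norm{w_0}_2$.
\end{theorem}
\begin{proof}
Put $\theta=w_h-\tilde w_h$ and $\N_2=\N-\N'(0)$. Since $\K'(0)=\K_{\infty,\infty}$, the function $\theta$ satisfies \eqref{eq:theta} with $\norm{\theta(0)}\le Ch^2$ and
\[
\mathcal R=\N_2(w_h)-\N_2(\tilde w_h)+\N(\tilde w_h)-\N(w).
\]
Consider an interval $[0,t_1]$ on which $\norm\theta_{L^\infty}\le e^{-\alpha t}$. There $w_h$ and $\tilde w_h$ are bounded by $Ce^{-\alpha t}$ in $L^\infty$. The second line of \eqref{eq:N} and the smoothness of $\K$ give
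\[
\norm{\N_2(w_h)-\N_2(\tilde w_h)}_{-1}^2\le Ce^{-2\alpha t}(\norm\theta^2+\norm\theta_\Gamma^2)\le Ce^{-2\alpha t}\norm\theta\norm\theta_1 .
\]
Lemmas \ref{lm:proj} and \ref{lm:lin} and Young's inequality yield, for $t\le t_1$,
\[
e^{2\alpha t}\norm{\theta(t)}^2\le Ch^4+C\int_0^te^{-4\alpha s}\,e^{2\alpha s}\norm{\theta(s)}^2ds .
\]
Since $e^{-4\alpha s}$ is integrable, Gr\"onwall's inequality gives
\begin{equation}\label{eq:thetaest}
\norm{\theta(t)}\le Ch^2e^{-\alpha t},
\end{equation}
with $C$ independent of $t_1$. By \eqref{eq:fe}, $\norm{\theta(t)}_{L^\infty}\le Che^{-\alpha t}$. Choose $h_1>0$ with $Ch_1\le\frac12$. For $h\le h_1$ a continuity argument shows that \eqref{eq:thetaest} holds for all $t\ge0$. For $h_1<h\le h_0$, Theorem \ref{th:disc} and Lemma \ref{lm:proj} give $\norm\theta\le Ce^{-\alpha t}\le Ch_1^{-2}h^2e^{-\alpha t}$, so \eqref{eq:thetaest} holds again.

The estimates for the state follow from \eqref{eq:thetaest}, \eqref{eq:fe} and Lemma \ref{lm:proj}. Moreover, $w$ and $w_h$ are uniformly bounded. Hence \eqref{eq:law} and \eqref{eq:interp} give
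\[
\norm{v_2-v_{2h}}_\Gamma\le C\norm{w-w_h}_\Gamma\le C\norm{w-w_h}^{1/2}\norm{w-w_h}_1^{1/2}\le Ch^{3/2}e^{-\alpha t}.\qedhere
\]
\end{proof}

\section{Concluding remarks}
Only the correction is confined to $\Gamma_0$. The cubic part of \eqref{eq:law} acts on all of $\Gamma$. The correction is given by the formula \eqref{eq:Ksr}, but the thresholds for $k$, $\varepsilon$ and $h$ come from compactness arguments. We do not estimate how they, the number $N$ of profiles, or the constants $C$ depend on $\alpha$, $\nu$, $\Gamma_0$ and $u^\infty$. Time discretization and numerical experiments are not considered here.

\end{document}
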